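\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\KT}{\mathtt{KT}}
\newcommand{\SF}{\mathtt{SF}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\opp}{opp}
\DeclareMathOperator{\sep}{sep}

\begin{document}

\title{Arrovian Impossibility without Long Cyclic Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed preference aggregation, each of $n$ processes holds a strict ranking of $m$ alternatives, up to $t$ processes may crash, and the decided rankings must preserve every comparison on which the correct processes are unanimous. Wood, Mendes, and Pulaj proved impossibility results for input domains containing a Condorcet-style \emph{cyclic pattern} of length at least $n/t$. When $n\le 3t$ and any ranking may be decided, the classical value restriction theorem shows that such patterns are the only obstruction to synchronous consensus.

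We show that this converse fails whenever $n>3t$, and we measure by how much. There are domains with no cyclic pattern longer than three on which a single crash defeats arbitrarily many processes. If patterns have length at most a fixed $\ell\ge4$, the worst-case threshold on $n/t$ for synchronous consensus lies between two positive powers of $m$, and both exponents are $1-(1+o(1))/\log_2\ell$ as $\ell\to\infty$. The impossibility results hold in synchronous and asynchronous systems. With one crash, they exclude $(n-1)$-set agreement, as well as approximate agreement within any fixed fraction, less than one, of the Kendall tau or Spearman footrule diameter. We also prove that solvability of synchronous consensus can be tested on sets of alternatives of bounded size if and only if $n\le3t$.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

If three voters rank three alternatives as $xyz$, $yzx$, and $zxy$, then majority voting produces a cycle. A basic theorem of social choice, due to Ward \cite{ward} and Sen \cite{sen}, says that this is the only way in which majority voting on strict rankings can cycle. If the domain of admissible rankings contains no such triple, then the strict majority relation is transitive, however many voters and alternatives there are. This condition, called \emph{value restriction}, is a standard way to escape Arrow's theorem \cite{arrow}.

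Cycles also obstruct agreement in distributed systems. Wood, Mendes, and Pulaj \cite{wmp} consider $n$ processes, at most $t$ of which may crash, that start with rankings and must decide rankings. The decisions must respect each comparison shared by all correct processes, and they must be few in number or close in some metric. The main theorem of \cite{wmp} derives impossibility from the presence in the domain of all cyclic shifts of a list of blocks of alternatives. The list must have length at least $n/t$ in a synchronous system, or $(n-t)/t$ in an asynchronous one. One stated aim of that paper is to understand which structural properties cause the impossibility, and cyclic patterns are the example it offers.

This raises the question of a converse. \emph{If agreement is impossible on a domain, must the domain contain a long cyclic pattern?} The two classical cases suggest that it must. For $n\le3t$, value restriction shows that synchronous consensus is impossible exactly when there is a cyclic pattern of length at least $n/t$. On the full domain the same criterion is correct for all $n$ and $t$, by the theory of supermajority rules \cite{ferejohn,greenberg,nakamura}. A general converse, even an approximate one, would extend value restriction to every supermajority rule.

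We answer the question quantitatively. Let $\theta_\ell(m)$ be the supremum of the ratios $n/t$ at which synchronous consensus is impossible on some domain of strict rankings of $m$ alternatives with no cyclic pattern longer than $\ell$. Here any strict ranking may be decided. The classical cases say that $\theta_2(m)=2$ and $\theta_m(m)=m$, and an exact converse would say that $\theta_\ell(m)=\ell$ for all $m\ge\ell$. Our contributions are as follows. All logarithms without a subscript have base two.

\begin{enumerate}
\item In Theorem~\ref{Thm:main} we prove that, for each fixed $\ell\ge4$,
\[
\Omega(m^{\gamma_\ell})\le\theta_\ell(m)\le O(m^{\Gamma_\ell}),
\]
where $1/4\le\gamma_\ell\le\Gamma_\ell<1$ and both exponents are
\[
1-\frac1{\log\ell}\pm O\!\left(\frac{\log\log\ell}{\log^2\ell}\right).
\]
Thus excluding long patterns always saves a power of $m$ over the full domain. The saving is small, however: for some constant $\ell$ and all large $m$, a single crash still defeats $m^{0.99}$ processes. For $\ell=3$ we prove $\Omega(\log m)\le\theta_3(m)\le O(m^{0.84})$. We do not determine the growth of $\theta_3$, or the exact exponent for any fixed $\ell\ge4$.

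\item The domains that give the lower bounds defeat both tasks of \cite{wmp}, in both synchrony models. With $t=1$, all $n$ processes can be forced to decide different rankings. For any fixed $\delta>0$, two decisions can be forced to differ by a $1-\delta$ fraction of the diameter, in both the Kendall tau and Spearman footrule metrics.

\item Value restriction cannot be repaired by forbidding other patterns of bounded size. For every $r$ and $n$, we construct a domain on which one crash defeats $n$ processes, although on each of its restrictions to $r$ alternatives, synchronous consensus tolerates any fraction of crashes below one third. Hence solvability has a local characterization precisely when $n\le3t$ (Corollary~\ref{Cor:local}).
\end{enumerate}

Section~\ref{Sec:Background} fixes the model, and Section~\ref{Sec:Initial} relates consensus to supermajority cycles. Section~\ref{Sec:Upper} proves the upper bound on $\theta_\ell$. Section~\ref{Sec:Lower} contains the constructions and ends with the main theorem and its corollaries. Related work and open questions follow.

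\section{Background}\label{Sec:Background}

We write $[n]\triangleq\{1,\dots,n\}$. Throughout, $n$ and $t$ are integers with $1\le t<n$.

\subsection{Preferences and Cyclic Patterns}

Let $X$ be a set of $m\ge2$ alternatives, and let $L(X)$ be the set of strict rankings of $X$, which we call \emph{orders}. We write $x\succ_R y$ when $R$ ranks $x$ above $y$, and we list an order from its best alternative to its worst. A \emph{domain} is a nonempty set $W\subseteq L(X)$. Its \emph{restriction} to $Y\subseteq X$ consists of the restrictions of its orders to $Y$. A \emph{profile} is a tuple $\bfR\in W^n$.

\begin{definition}[Cyclic Pattern]\label{Def:pattern}
A \emph{cyclic pattern} of length $p\ge2$ in $W$ is a sequence $y_1,\dots,y_p$ of distinct alternatives such that each of the $p$ \emph{shifts}
\[
y_j\,y_{j+1}\cdots y_p\,y_1\cdots y_{j-1}\qquad(j\in[p])
\]
is the restriction of some order in $W$. We write $\cyc(W)$ for the greatest length of a cyclic pattern in $W$, and set $\cyc(W)\triangleq1$ if $|W|=1$.
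\end{definition}

Every subsequence of length at least two of a cyclic pattern is again a cyclic pattern. A cyclic preference list in the sense of \cite[Definition~5.11]{wmp} shifts the blocks of a partition of all of $X$. Choosing one alternative from each block gives a cyclic pattern of the same length. An upper bound on $\cyc(W)$ therefore excludes long lists of that kind from $W$ and from all its restrictions.

\begin{definition}[Supermajority Cycle]
An order $R$ \emph{opposes} an ordered pair $(x,y)$ if $y\succ_R x$. For a profile $\bfR$, let $\opp(x,y)$ be the number of its entries that oppose $(x,y)$. The digraph $D_t(\bfR)$ on $X$ has an arc $(x,y)$ whenever $x\ne y$ and $\opp(x,y)\le t$. A \emph{$t$-cycle} of $\bfR$ is a simple directed cycle in $D_t(\bfR)$.
\end{definition}

We will repeatedly use the fact that every order opposes at least one arc of every directed cycle.

The \emph{Kendall tau} distance $\KT(R,S)$ is the number of unordered pairs on which $R$ and $S$ disagree. The \emph{Spearman footrule} $\SF(R,S)$ is the sum, over all alternatives, of the absolute difference between their positions in $R$ and $S$. The diameters of $L(X)$ in these metrics are $\binom m2$ and $\floor{m^2/2}$, both attained by any order and its reverse, and $\SF\le2\,\KT$ \cite{diaconis}.

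\subsection{Distributed Preference Aggregation}

We use the message-passing model of \cite{wmp}, which may be synchronous or asynchronous. At most $t$ of the $n$ processes crash. As in that paper, a process that crashes at any time is faulty, and the others are \emph{correct}.

\begin{definition}[Preference Aggregation \cite{wmp}]
Each process starts with an order in $W$, and each correct process must decide an order in $L(X)$. \emph{Unanimity} requires that if all correct inputs rank $x$ above $y$, then so do all correct decisions. The \emph{$k$-set} task requires unanimity and at most $k$ distinct correct decisions. The case $k=1$ is called \emph{consensus}. The \emph{$\epsilon$-approximate} task for a metric $d$ requires unanimity and distance at most $\epsilon$ between any two correct decisions.
\end{definition}

Our algorithms use the freedom to decide any order in $L(X)$. Our impossibility results remain true if the decisions are restricted further.

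\section{Initial Observations}\label{Sec:Initial}

The facts in this section are known or standard, and we include their short proofs. The first is the indistinguishability argument of \cite[Lemma~5.7]{wmp}.

\begin{lemma}\label{Lem:forced}
Consider a failure-free execution, in either synchrony model, of an algorithm that satisfies unanimity, and let $\bfR$ be the input profile. If $(x,y)$ is an arc of $D_t(\bfR)$, then every process whose input ranks $x$ above $y$ decides an order that ranks $x$ above $y$.
\end{lemma}
\begin{proof}
After all processes have decided, crash those whose inputs oppose $(x,y)$. There are at most $t$ of them, so the resulting execution is admissible. Its decisions are unchanged, and all its correct inputs rank $x$ above $y$.
\end{proof}

\begin{proposition}\label{Prop:criterion}
Synchronous consensus is solvable on $W$ if and only if no profile in $W^n$ has a $t$-cycle.
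\end{proposition}
\begin{proof}
Suppose a profile has a $t$-cycle. Since $t<n$, each of its arcs agrees with some input. By Lemma~\ref{Lem:forced}, a common decision would agree with every arc, which is impossible.

Conversely, run an interactive consistency protocol \cite{psl,lynch}. It gives all correct processes the same vector of $n$ entries, and the entry of each correct process is its input. Replace missing entries by a fixed order in $W$ to obtain a profile $\bfR$, and decide the lexicographically first linear extension of the acyclic digraph $D_t(\bfR)$. A comparison shared by all correct inputs is opposed by at most $t$ entries, so it is respected.
\end{proof}

In particular, solvability of synchronous consensus passes from a domain to its restrictions. The second assertion below is the theorem of Ward and Sen in our notation.

\begin{proposition}\label{Prop:sen}
If $\cyc(W)\ge n/t$, then synchronous consensus is unsolvable on $W$. If $n\le3t$, the converse also holds.
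\end{proposition}
\begin{proof}
Given a cyclic pattern $y_1,\dots,y_p$ with $p\ge n/t$, distribute the processes as evenly as possible among its shifts. Each arc of the cycle $y_1\to\cdots\to y_p\to y_1$ is opposed by just one shift, and hence by at most $\ceil{n/p}\le t$ processes. Proposition~\ref{Prop:criterion} applies.

Now suppose $\cyc(W)<n/t\le3$. The case $|W|=1$ is trivial, so assume $\cyc(W)=2$ and hence $n>2t$. Fix a profile, and suppose strict majorities rank $x$ above $y$ and $y$ above $z$. These majorities intersect, so some entry restricts to $xyz$. If at least half of the entries ranked $z$ above $x$, we would likewise find $yzx$ and $zxy$, contradicting $\cyc(W)=2$. Thus the strict majority relation is transitive. It contains $D_t(\bfR)$, which is therefore acyclic.
\end{proof}

The exact converse already fails for $n=4$ and $t=1$. In the profile
\[
01234,\qquad40123,\qquad23401,\qquad31420,
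\]
each arc of $0\to1\to2\to3\to4\to0$ is opposed once, and the other five pairs are split evenly. So there is a $1$-cycle, but none on four alternatives, and hence no cyclic pattern of length four. The next two sections study how large this gap can become.

\section{Distributed Agreement without Long Cyclic Patterns}\label{Sec:Upper}

An order that opposes the endpoints of a path must oppose one of its arcs. If there are no long cyclic patterns, then an order that does so must usually oppose two arcs. This factor of two is the source of the exponent in our upper bound.

\begin{lemma}\label{Lem:two}
Let $\cyc(W)\le\ell$, and fix a profile from $W$. If $x_0,\dots,x_b$ are distinct and $\opp(x_{i-1},x_i)\le P$ for all $i\in[b]$, then
\[
\opp(x_0,x_b)\le\frac{b+\ell}{2}\,P.
\]
\end{lemma}
\begin{proof}
Let $E$ be the set of entries that oppose $(x_0,x_b)$. Let $E_1\subseteq E$ consist of those that oppose exactly one pair $(x_{i-1},x_i)$. Counting oppositions along the path gives $2|E|-|E_1|\le bP$.

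An entry of $E_1$ that opposes $(x_{i-1},x_i)$ restricts to the shift $x_i\cdots x_b\,x_0\cdots x_{i-1}$. If $\ell+1$ different indices $i$ arose in this way, the corresponding alternatives $x_i$ would form a cyclic pattern of length $\ell+1$. So at most $\ell$ indices arise, and $|E_1|\le\ell P$.
\end{proof}

\begin{proposition}\label{Prop:upper}
Let $\cyc(W)\le\ell$, let $B\ge2$ be an integer, and put $\Gamma\triangleq\log_B((B+\ell)/2)$. If $n>Bm^\Gamma t$, then no profile in $W^n$ has a $t$-cycle, and synchronous consensus is solvable on $W$.
\end{proposition}
\begin{proof}
Fix a profile $\bfR$ and put $\rho\triangleq(B+\ell)/2$. We claim that if $D_t(\bfR)$ has a simple path from $x$ to $y\ne x$ with at most $B^i$ arcs, then $\opp(x,y)\le\rho^it$. For $i=0$ this is the definition of an arc. For $i>0$, divide the path into at most $B$ subpaths of at most $B^{i-1}$ arcs each, and apply Lemma~\ref{Lem:two} to their endpoints.

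Let $j\triangleq\floor{\log_Bm}$. A $t$-cycle has at least two and fewer than $B^{j+1}$ arcs. It can therefore be divided into at least two and at most $B$ simple paths of at most $B^j$ arcs each. Every entry of $\bfR$ opposes the pair of endpoints of one of these paths. Hence $n\le B\rho^jt\le Bm^\Gamma t$, contrary to the hypothesis.
\end{proof}

\begin{corollary}[Asynchronous Set Agreement]
With the same notation, if $n-t>Bm^\Gamma t$, then $(t+1)$-set preference aggregation on $W$ is solvable in an asynchronous system.
\end{corollary}
\begin{proof}
All processes send their inputs to $t+1$ designated processes. Each designated process waits for a profile $\bfR$ of $n-t$ inputs and sends everyone a linear extension of $D_t(\bfR)$, which is acyclic by Proposition~\ref{Prop:upper}. Every process decides the first proposal it receives. At least one designated process is correct, so every correct process decides. Each proposal satisfies unanimity, because at most $t$ entries of $\bfR$ come from faulty processes.
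\end{proof}

\section{Arrovian Impossibilities without Long Cyclic Patterns}\label{Sec:Lower}

We now construct domains that have only short cyclic patterns but are impossible in the following strong sense.

\begin{definition}[Hard Domain]\label{Def:hard}
Let $\kappa\ge2$ be an integer and let $\delta>0$. A domain $W\subseteq L(X)$ is \emph{$(\kappa,\delta)$-hard} if, for all $1\le t<n\le\kappa t$ and in both synchrony models,
\begin{itemize}
\item $k$-set preference aggregation on $W$ is unsolvable for every $k<\min\{n,\kappa\}$, and
\item $\epsilon$-approximate preference aggregation on $W$ is unsolvable for $d\in\{\KT,\SF\}$ and every $\epsilon<(1-\delta)\diam_d(L(X))$.
\end{itemize}
\end{definition}

The first condition always rules out consensus. For $t=1$ and $n=\kappa$, it rules out $(n-1)$-set agreement.

\subsection{Traps}

In this section the alternatives are consecutive integers. The \emph{identity order} $I$ ranks smaller integers above larger ones. An order \emph{inverts} a pair $x<y$ if it ranks $y$ above $x$. A \emph{step} is a pair $x<x+1$ of alternatives.

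\begin{definition}[Trap]
Let $s\ge1$ and $q\ge2$. An \emph{$(s,q)$-trap} is a domain consisting of $I$ and $s$ other orders, together with $q$ alternatives called \emph{anchors}, such that each step is inverted by at most one order, and each pair of anchors is inverted by all orders except $I$.
\end{definition}

An \emph{inflation} of a domain replaces each alternative by a nonempty block of clones. Every order ranks the members of a block consecutively, and all orders rank them in the same way.

\begin{observation}\label{Obs:inflate}
Inflation does not increase $\cyc$. If an inflated profile has a $t$-cycle on at most $r$ alternatives, then so does the original profile.
\end{observation}
\begin{proof}
Any two members of a cyclic pattern are ranked both ways, so they lie in different blocks. A $t$-cycle cannot lie within one block, since all orders agree there and $t<n$. Contracting the blocks turns it into a nontrivial closed walk in the original digraph $D_t$, and this walk contains a cycle.
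\end{proof}

\begin{lemma}\label{Lem:trap}
For every $m\ge qm_0$, an $(s,q)$-trap on $m_0$ alternatives has an inflation on $m$ alternatives that is $(s+1,12/q)$-hard.
\end{lemma}
\begin{proof}
Distribute $m-m_0$ extra clones as evenly as possible among the anchors, and renumber the alternatives so that $I$ inflates to the identity. Each step is still inverted by at most one order. Each pair taken from two different anchor blocks is inverted by every order except $I$.

Let $t<n\le(s+1)t$. Choose a profile that uses $\min\{n,s+1\}$ different orders, including $I$, and uses each at most $t$ times. Fix a failure-free execution on this profile of an algorithm satisfying unanimity.

Take $z<z'$ from different anchor blocks, and consider the cycle
\[
z\to z+1\to\cdots\to z'\to z.
\]
Each arc is opposed by at most one order of the domain, so this is a $t$-cycle. Moreover, if two processes have different inputs, then each arc agrees with at least one of the two inputs. By Lemma~\ref{Lem:forced}, these processes cannot decide the same order. Hence there are at least $\min\{n,s+1\}$ different decisions.

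By the same lemma, a process with input $I$ decides $I$, and a process with another input decides an order $S$ that inverts every pair from different anchor blocks. At most $m_0m$ pairs involve an alternative outside the anchor blocks. Since $m_0\ge q$, each anchor block has size at most $1+m/q$, so at most $m^2/(2q)$ pairs lie within anchor blocks. Writing $\overline I$ for the reverse of $I$, we get $\KT(S,\overline I)\le3m^2/(2q)$. Thus $d(S,\overline I)\le3m^2/q$ for both metrics. Both diameters are at least $m^2/4$, and so
\[
d(I,S)\ge d(I,\overline I)-\frac{3m^2}{q}\ge\left(1-\frac{12}{q}\right)\diam_d(L(X)).\qedhere
\]
\end{proof}

\subsection{Locally Solvable Traps}

Our first trap gives each order its own length scale. The scales are so far apart that a small set of alternatives cannot detect the obstruction.

\begin{lemma}\label{Lem:ruler}
Let $r\ge4$, $s\ge1$, $q\ge2$, and $M\triangleq r(r+1)$. There is an $(s,q)$-trap $T$ on $qM^s$ alternatives such that, whenever $n>3t$, no profile in $T^n$ has a $t$-cycle on at most $r$ alternatives. In particular, $\cyc(T)\le3$.
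\end{lemma}
\begin{proof}
The alternatives are $0,\dots,qM^s-1$. For $x<y$ and $i\ge0$, let $\nu_i(x,y)$ be the number of multiples of $M^i$ in the interval $(x,y]$. This number is nonincreasing in $i$. Let $h(x,y)$ be the largest $i$ with $\nu_i(x,y)\ge1$.

For $0\le i<s$, let $R_i$ rank the alternatives by decreasing value of
\[
f_i(x)\triangleq\floor{x/M^i}-\left(r+\tfrac12\right)\floor{x/M^{i+1}},
\]
breaking ties according to $I$. Thus $R_i$ inverts $x<y$ exactly when $\nu_i>(r+\frac12)\nu_{i+1}$. If $\nu_{i+1}=0$, this says $\nu_i\ge1$. If $\nu_{i+1}=1$, it says $\nu_i>r$. If $\nu_{i+1}\ge2$, it always holds, and also $\nu_i>r$, because $\nu_i\ge(\nu_{i+1}-1)M+1$ and $M\ge2r+1$. Therefore
\begin{equation}\label{Eq:ruler}
R_i\text{ inverts }x<y\quad\Longleftrightarrow\quad\nu_i(x,y)>r\ \text{ or }\ i=h(x,y).
\end{equation}
It follows that each step is inverted by at most one $R_i$, and that every $R_i$ inverts each pair among $0,M^s,\dots,(q-1)M^s$. Each $R_i$ thus inverts some step, so these orders are distinct. Hence $T\triangleq\{I,R_0,\dots,R_{s-1}\}$ is an $(s,q)$-trap.

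We claim that every directed cycle on at most $r$ alternatives has a set of at most three arcs such that each order in $T$ opposes one of them. Since every order opposes some arc of the cycle, it suffices to find at most two arcs that account for all but one order.

Choose an arc $(y,x)$ of the cycle with $x<y$, and put $h\triangleq h(x,y)$. The orders that do not oppose this arc are those that invert $x<y$. If $\nu_0(x,y)\le r$, there is at most one such order by \eqref{Eq:ruler}, and we are done. Otherwise, let $i<s$ be the largest index with $\nu_i(x,y)>r$. The orders still to be accounted for are $R_0,\dots,R_i$ and, if $h<s$, the order $R_h$.

The rest of the cycle leads from $x$ to $y$. So the intervals $(x',y']$, taken over its arcs $(x',y')$ with $x'<y'$, cover $(x,y]$. Choose such an arc whose interval contains as many as possible of the multiples of $M^i$ in $(x,y]$. It contains at least $\nu_i(x,y)/r>1$ of them. Hence $\nu_j(x',y')>M$ for every $j<i$, and each of $R_0,\dots,R_{i-1}$ opposes $(x',y')$.

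Only $R_i$ and $R_h$ can remain. We are done unless $i<h<s$ and $R_i$ does not oppose $(x',y')$. In that case \eqref{Eq:ruler} gives $\nu_i(x',y')\le r$ and $h(x',y')>i$, and the choice of the arc gives $\nu_i(x,y)\le r^2$. The union $(x,y]\cup(x',y']$ is then an interval with at most $r^2+r=M$ multiples of $M^i$. It therefore contains at most one multiple of $M^{i+1}$. Both $(x,y]$ and $(x',y']$ contain such a multiple, so they contain the same one, and $h(x',y')=h$. By \eqref{Eq:ruler}, $R_h$ opposes $(x',y')$. This proves the claim.

For a $t$-cycle on at most $r$ alternatives, the claim gives $n\le3t$. Finally, a cyclic pattern of length four would give a $1$-cycle on four alternatives in a profile of four orders, so $\cyc(T)\le3$.
\end{proof}

\subsection{Traps of Polynomial Size}

In Lemma~\ref{Lem:ruler}, multiplying the number of alternatives by a constant adds one order. We next give a substitution that multiplies the number of orders as well. The difficulty is to prevent cyclic patterns from growing with each substitution. For this we control the places at which outside alternatives can be inserted into a copy of the previous domain.

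A \emph{cut} of an order $v$ is a half-integer $c$, lying between the smallest and largest alternatives, such that $v$ inverts every pair $x<c<y$.

\begin{definition}[Gadget]
A \emph{gadget} $G$ consists of a set of consecutive integers, a nonempty family $V$ of orders on this set, and four cuts $\pi_v^1,\dots,\pi_v^4$ of each $v\in V$, called its \emph{ports}. We require the following for all $v,v'\in V$.
\begin{enumerate}
\item[(G1)] Each step is inverted by at most one member of $V$.
\item[(G2)] If $i<j$, then $\pi_v^i<\pi_{v'}^j$.
\item[(G3)] If $\pi_v^i<\pi_{v'}^i$, then there are a cut $c'$ of $v'$ and a cut $c$ of $v$ with $\pi_v^i<c'<c<\pi_{v'}^i$.
\item[(G4)] The inequalities $\pi_v^1<\pi_{v'}^1$, $\pi_v^2<\pi_{v'}^2$, $\pi_v^3>\pi_{v'}^3$, and $\pi_v^4>\pi_{v'}^4$ are equivalent.
\end{enumerate}
The domain of the gadget is $W(G)\triangleq V\cup\{I\}$.
\end{definition}

The simplest gadget, $G_0$, has five alternatives and the single order $54321$, whose four cuts are its ports.

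\begin{definition}[Substitution]
Let $G$ be a gadget, and let $w=w_1\cdots w_L$ be a word with set of letters $\Sigma$. Place $L$ copies of the alternatives of $G$ side by side, and give the $j$th copy the letter $w_j$. The family $G[w]$ has one order for each $(a,v)\in\Sigma\times V$, defined as follows.

Call a copy \emph{active} if its letter is $a$. The \emph{marks} of $(a,v)$ are the positions $\pi_v^1$ and $\pi_v^4$ in all active copies. The order $(a,v)$ inverts $x<y$ if and only if one of its marks lies between $x$ and $y$, or $x$ and $y$ lie in the same active copy and $v$ inverts them.

We write $W(G[w])$ for this family together with $I$, and we regard $I$ as having no marks and no active copies.
\end{definition}

The rule does define a linear order. The marks divide the alternatives into segments, and later segments are ranked above earlier ones. Within a segment, earlier copies are ranked above later ones. Alternatives in the same segment and the same copy are compared by $v$ if the copy is active, and by $I$ otherwise. Since ports are cuts, $(a,v)$ restricts to $v$ on every active copy, and it restricts to $I$ on every other copy.

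A \emph{factor} of a word is a contiguous subword. Two distinct letters occurring in a factor are \emph{separated} in it if all occurrences of one precede all occurrences of the other. Let $\sep(w)$ be the largest size of a set of letters that occur, and are pairwise separated, in some factor of $w$.

The next lemma is the core of the construction. Its bound is a maximum rather than a sum, so it does not deteriorate under iteration.

\begin{lemma}\label{Lem:substitution}
Let $G$ be a gadget and $w$ a nonempty word. Then $G[w]$ satisfies \textup{(G1)}, and
\[
\cyc(W(G[w]))\le\max\{\cyc(W(G)),\ \sep(w)+5\}.
\]
If $w$ has at most two distinct letters, then $\cyc(W(G[w]))\le\max\{\cyc(W(G)),4\}$.
\end{lemma}
\begin{proof}
No order inverts a step between two copies. A step inside a copy with letter $a$ is inverted only by orders $(a,v)$ such that $v$ inverts it. This proves (G1).

A cyclic pattern inside one copy has length at most $\cyc(W(G))$. Let $Y$ be a cyclic pattern of length $p\ge5$ that does not lie in one copy.

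\medskip\noindent\emph{Step 1: each copy contains at most two members of $Y$.}
Otherwise there is a cyclic pattern $z,y_1,y_2,y_3$ with $y_1,y_2,y_3$ in a copy $H$ and $z$ outside $H$. If $z$ precedes $H$, an order ranks $y\in H$ above $z$ exactly when it has a mark between $z$ and $y$. If $z$ follows $H$, it does so exactly when it has no mark between $y$ and $z$. In either case, the members of $H$ ranked above $z$ form a final interval of $H$. If this interval is nonempty and proper, then the order is active on $H$, restricts there to some $v\in V$, and the interval begins at the port $\pi_v^i$. Here $i=1$ if $z$ precedes $H$, and $i=4$ if $z$ follows $H$.

Apply this to the shifts $y_2y_3zy_1$ and $y_3zy_1y_2$. We obtain $v,v'\in V$ with
\[
y_1<\pi_v^i<y_2<\pi_{v'}^i<y_3,\qquad y_2\succ_vy_3,\qquad y_1\succ_{v'}y_2.
\]
Take $c'<c$ as in (G3). If $c'<y_2$, then $v'$ inverts $y_1<y_2$. Otherwise $c>y_2$, and $v$ inverts $y_2<y_3$. Both cases are contradictions.

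\medskip\noindent\emph{Step 2: up to a shift, $Y$ is an increasing sequence.}
If not, some $x<y<z$ in $Y$ appear in the cyclic order $z,y,x$, so both $xzy$ and $yxz$ are restrictions of orders in the domain. An order that ranks $x$ above $z$ has no mark between them. By Step 1, either $y$ and $z$ lie in different copies, or $x$ and $y$ do. In the first case such an order ranks $y$ above $z$, which excludes $xzy$. In the second case it ranks $x$ above $y$, which excludes $yxz$.

\medskip\noindent\emph{Step 3: counting the shifts.}
Write $Y$ as $y_1<\cdots<y_p$. For $j\in[p-1]$, choose an order $S_j$ that restricts to $y_{j+1}\cdots y_p\,y_1\cdots y_j$. It inverts $y_1<y_p$, and these lie in different copies, so it has a mark in the interval $J\triangleq(y_1,y_p)$. In particular $S_j\ne I$, so $S_j$ has a letter. Since $S_j$ does not invert $y_i<y_{i+1}$ for $i\ne j$, all its marks in $J$ lie in $(y_j,y_{j+1})$.

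Call the copies containing $y_1$ and $y_p$ the \emph{left} and \emph{right} copies. Let $w'$ be the factor formed by the copies strictly between them. Call $j$ \emph{inner} if the letter of $S_j$ occurs in $w'$, and \emph{outer} otherwise.

By (G2), we can fix a position in $G$ that follows all first ports and precedes all fourth ports. Call it the \emph{center}. If $j$ is inner, then every copy in $w'$ with the letter of $S_j$ has its two marks of $S_j$, and hence its center, in $(y_j,y_{j+1})$. Different inner indices therefore have different letters, and these letters are pairwise separated in $w'$. So there are at most $\sep(w)$ inner indices.

If $j$ is outer, then $S_j$ has a mark in $J$ that lies in the left or the right copy. A mark in the left copy forces $y_j$ to lie in that copy, so $j\le2$ by Step 1. Likewise, a mark in the right copy forces $j\ge p-2$. There are thus at most four outer indices, and $p-1\le\sep(w)+4$.

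\medskip\noindent\emph{Step 4: at most two letters.}
We show that $p\ge5$ is impossible in this case. If $w'$ is empty, then $p\le4$ by Step 1. If $w'$ contains two distinct letters, then all indices are inner, and $p-1\le2$.

It remains to consider a factor $w'$ with just one distinct letter. At most one index is inner, so at least three are outer, and their orders all have the same letter $a$. At most two of these orders have a mark in $J$ in the left copy, and at most two have one in the right copy. So some order $(a,v)$ has its marks in $J$ only in the left copy, and some order $(a,v')$ has them only in the right copy. In particular, both copies have letter $a$. In the left copy we get $\pi_{v'}^4<y_1<\pi_v^4$, and in the right copy we get $\pi_{v'}^1<y_p<\pi_v^1$. This contradicts (G4).
\end{proof}

To iterate the substitution, we must give $G[w]$ ports of its own.

\begin{definition}[Starred Word]
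A \emph{starred word} is a word $U$ in which exactly one occurrence of each letter is starred, and which has the following property. Whenever $a^*$ precedes $b^*$, the word $U$ contains $a^*\,b\,a\,b^*$ as a subsequence. The reversal $\overline U$ is then also a starred word, and we put $\widehat U\triangleq U\,U\,\overline U\,\overline U$.
\end{definition}

\begin{lemma}\label{Lem:ports}
If $G$ is a gadget and $U$ is a starred word, then $G[\widehat U]$ can be given ports that make it a gadget.
\end{lemma}
\begin{proof}
First note that a cut $c$ of $v$ with $\pi_v^1\le c\le\pi_v^4$, placed in any active copy, is a cut of $(a,v)$. Indeed, a pair $x<c<y$ inside that copy is inverted by $v$, and any other pair $x<c<y$ has a mark between its members.

Place the $i$th port of $(a,v)$ in the copy corresponding to $a^*$ in the $i$th quarter of $\widehat U$. Within that copy, put it at $\pi_v^2$ if $i\in\{1,2\}$, and at $\pi_v^3$ if $i\in\{3,4\}$. These positions are cuts by the preceding remark. Property (G1) was proved in Lemma~\ref{Lem:substitution}, and (G2) holds because the quarters are in order.

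The new first ports are ordered by the position of $a^*$ in $U$, and then by $\pi_v^2$. So are the new second ports. For the third and fourth ports both criteria are reversed, since $U$ is reversed and $G$ satisfies (G4). This proves (G4).

For (G3), suppose the $i$th port of $(a,v)$ precedes that of $(b,v')$. If $a\ne b$, then between the two starred copies there is a copy with letter $b$, followed later by a copy with letter $a$. Let $c'$ be a mark of $(b,v')$ in the former, and let $c$ be a mark of $(a,v)$ in the latter. If $a=b$, the two ports lie in one copy, where both are second ports of $G$ or both are third ports of $G$. Take the cuts $c'<c$ that (G3) provides in $G$. By (G2), they follow all first ports and precede all fourth ports of $G$. They therefore remain cuts of $(a,v')$ and $(a,v)$.
\end{proof}

Each substitution multiplies the number of orders by the number of distinct letters, and the number of alternatives by the length of the word. So we want starred words with few occurrences of each letter and few pairwise separated letters. The next construction doubles the occurrences each time it multiplies the alphabet by $b$, matching the factor of two in Lemma~\ref{Lem:two}.

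\begin{lemma}\label{Lem:words}
For all integers $b\ge2$ and $e\ge1$, there is a starred word $U$ with $b^e$ distinct letters such that
\[
|\widehat U|\le12b\,(2b)^e\qquad\text{and}\qquad\sep(\widehat U)\le40be.
\]
\end{lemma}
\begin{proof}
We define an unstarred word $u_j$ and a starred word $U_j$ on the alphabet $[b]^j$. Both $u_0$ and $U_0$ consist of a single letter. For $i\in[b]$, let a superscript $(i)$ denote the copy of a word in which each letter is prefixed by $i$. Set
\[
u_j\triangleq\bigl(u_{j-1}^{(1)}\cdots u_{j-1}^{(b)}\bigr)\bigl(u_{j-1}^{(1)}\cdots u_{j-1}^{(b)}\bigr),
\qquad
U_j\triangleq u_j\,U_{j-1}^{(1)}\,u_j\,U_{j-1}^{(2)}\cdots u_j\,U_{j-1}^{(b)}\,u_j.
\]
Each half of $u_j$ contains every letter, so any two letters occur in $u_j$ in both orders. Two stars of $U_j$ either lie in the same $U_{j-1}^{(i)}$ or have a copy of $u_j$ between them. By induction, $U_j$ is a starred word. Let $U\triangleq U_e$.

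Every letter occurs $2^j$ times in $u_j$, and hence $1+(b+1)(2+4+\cdots+2^e)\le(b+1)2^{e+1}$ times in $U$. Thus $|\widehat U|\le8(b+1)(2b)^e\le12b(2b)^e$.

The recursion gives $U$ a parse tree of height at most $e+1$, in which each node has at most $2b+1$ children. No two letters are separated in the word of a node, because that word is a single letter or begins with a copy of some $u_j$ containing all its letters. Decompose a factor of $U$ into the words of the maximal nodes that it contains. At each depth below the root, these nodes are children of at most two partially covered nodes. There are therefore at most $2(2b+1)(e+1)\le10be$ of them.

A factor of $\widehat U$ consists of at most four factors of $U$ or $\overline U$. It is thus a concatenation of at most $40be$ node words and reversed node words. Each of these contains at most one member of any set of letters that are pairwise separated in the factor.
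\end{proof}

\subsection{The Main Theorem}

We can now combine the upper bound with the two constructions.

\begin{theorem}[Main]\label{Thm:main}
There are exponents $\Gamma_\ell<1$ for $\ell\ge3$ and $\gamma_\ell\ge1/4$ for $\ell\ge4$, both of the form
\[
1-\frac1{\log\ell}\pm O\!\left(\frac{\log\log\ell}{\log^2\ell}\right)\qquad(\ell\to\infty),
\]
such that the following hold.
\begin{enumerate}
\item Let $\ell\ge3$. Synchronous consensus is solvable on every domain $W$ on $m$ alternatives with $\cyc(W)\le\ell$, provided that $n>\ell\ceil{\log\ell}\,m^{\Gamma_\ell}\,t$.
\item Fix $\ell\ge4$ and $0<\delta<1$. For all sufficiently large $m$, there is a $(\kappa,\delta)$-hard domain $W$ on $m$ alternatives with $\cyc(W)\le\ell$ and $\kappa=\Omega(m^{\gamma_\ell})$.
\item Fix $r\ge4$ and $0<\delta<1$. For all sufficiently large $m$, there is a $(\kappa,\delta)$-hard domain $W$ on $m$ alternatives with $\cyc(W)\le3$ and $\kappa=\Omega(\log m)$. On each restriction of $W$ to at most $r$ alternatives, synchronous consensus is solvable whenever $n>3t$.
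\end{enumerate}
The constants implicit in $\Omega$ depend only on the fixed parameters.
\end{theorem}
\begin{proof}
For (1), apply Proposition~\ref{Prop:upper} with $B\triangleq\ell\ceil{\log\ell}$. Since $B>\ell$, the resulting exponent $\Gamma_\ell$ is less than one, and
\[
1-\Gamma_\ell=\frac{1-\log(1+1/\ceil{\log\ell})}{\log\ell+\log\ceil{\log\ell}}
=\frac1{\log\ell}-O\!\left(\frac{\log\log\ell}{\log^2\ell}\right).
\]

For the remaining parts, let $q\triangleq\ceil{12/\delta}$. To prove (3), let $M\triangleq r(r+1)$ and choose the largest $s$ with $q^2M^s\le m$. Apply Lemma~\ref{Lem:trap} to the trap of Lemma~\ref{Lem:ruler}. The resulting domain is $(s+1,\delta)$-hard, and $s=\Omega(\log m)$. Its other properties follow from Observation~\ref{Obs:inflate} and Proposition~\ref{Prop:criterion}.

To prove (2), let $U$ be a starred word with $\sigma\ge2$ distinct letters, and suppose that either $\sigma=2$ or $\sep(\widehat U)+5\le\ell$. Put $L\triangleq|\widehat U|$ and $\gamma\triangleq\log\sigma/\log L$. Starting from $G_0$, define $G_{j+1}\triangleq G_j[\widehat U]$. By Lemmas~\ref{Lem:substitution} and~\ref{Lem:ports}, $G_j$ is a gadget with $5L^j$ alternatives and $\sigma^j$ orders, and $\cyc(W(G_j))\le\ell$.

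Substitute once more, along the word that repeats a single letter $q$ times, and take the first alternative of each of the $q$ copies as an anchor. Every order except $I$ has a mark between any two anchors. By Lemma~\ref{Lem:substitution}, we obtain a $(\sigma^j,q)$-trap on $5qL^j$ alternatives with no cyclic pattern longer than $\ell$. Its orders are distinct by (G1). Choose the largest $j$ with $5q^2L^j\le m$. Lemma~\ref{Lem:trap} and Observation~\ref{Obs:inflate} give a $(\kappa,\delta)$-hard domain $W$ on $m$ alternatives with $\cyc(W)\le\ell$ and
\[
\kappa>\sigma^j=L^{j\gamma}\ge\left(\frac{m}{5q^2L}\right)^{\gamma}.
\]

It remains to choose $U$. For every $\ell\ge4$ we may take $U=1^*\,2\,1\,2^*$, which gives $\sigma=2$, $L=16$, and $\gamma=1/4$. For large $\ell$ we may also take the word of Lemma~\ref{Lem:words} with
\[
e\triangleq\ceil{\log^2\ell},\qquad b\triangleq\floor{\ell/(45e)},
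\]
since then $b\ge2$ and $\sep(\widehat U)+5\le45be\le\ell$. For this word,
\[
1-\gamma\le\frac{\log L-\log\sigma}{\log\sigma}
\le\frac{e+\log(12b)}{e\log b}
=\frac1{\log\ell}+O\!\left(\frac{\log\log\ell}{\log^2\ell}\right),
\]
because $\log b=\log\ell-O(\log\log\ell)$. Let $\gamma_\ell$ be the larger of the available exponents. Comparing (1) and (2) as $m\to\infty$ shows that $\gamma_\ell\le\Gamma_\ell$, so $\gamma_\ell$ has the stated form.
\end{proof}

A $(\kappa,\delta)$-hard domain does not admit consensus with $n=\kappa$ and $t=1$. Since $\Gamma_3=\log_6(9/2)<0.84$, we obtain the bounds announced in the introduction.

\begin{corollary}[Resilience Threshold]
For every fixed $\ell\ge4$, we have $\Omega(m^{\gamma_\ell})\le\theta_\ell(m)\le O(m^{\Gamma_\ell})$. Moreover, $\Omega(\log m)\le\theta_3(m)\le O(m^{0.84})$.
\end{corollary}

We next consider whether some other list of small forbidden configurations could replace cyclic patterns. Say that $(n,t)$ has a \emph{local characterization} if there is an integer $r$ with the following property: synchronous consensus is solvable on a domain, with any number of alternatives, if and only if it is solvable on each restriction to at most $r$ alternatives. Any characterization by forbidden configurations on boundedly many alternatives would be local in this sense.

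\begin{corollary}[Local Characterization]\label{Cor:local}
The pair $(n,t)$ has a local characterization if and only if $n\le3t$.
\end{corollary}
\begin{proof}
If $n\le3t$, Proposition~\ref{Prop:sen} says that unsolvability is equivalent to the presence of a cyclic pattern of length $\ceil{n/t}\le3$. So $r=3$ suffices. If $n>3t$, fix any $r\ge4$ and apply Theorem~\ref{Thm:main}(3) with $m$ so large that $\kappa\ge n/t$. Consensus is unsolvable on the resulting domain, but solvable on each of its restrictions to at most $r$ alternatives.
\end{proof}

Finally, Proposition~\ref{Prop:criterion} turns these results into statements about voting alone. Under the \emph{all-but-one rule}, $x$ defeats $y$ when at most one voter prefers $y$ to $x$. This is the most demanding supermajority rule short of unanimity.

\begin{corollary}[Supermajority Voting]
For every $n\ge2$, there is a profile of $n$ voters with no cyclic pattern of length four on which the all-but-one rule has a cycle. If only cyclic patterns of length five are excluded, then $O(n^4)$ alternatives suffice.
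\end{corollary}
\begin{proof}
Apply Theorem~\ref{Thm:main}(3), or Theorem~\ref{Thm:main}(2) with $\ell=4$, choosing $m$ so that $\kappa\ge n$. Then use Proposition~\ref{Prop:criterion} with $t=1$.
\end{proof}

\section{Related Work}

The closest work is that of Wood, Mendes, and Pulaj \cite{wmp}, from which we take the two tasks and Lemma~\ref{Lem:forced}. Their main theorem needs a cyclic list of length at least $n/t$, or $(n-t)/t$ in the asynchronous model, so it does not apply to our domains once $n>(\ell+1)t$. On the full domain with sufficiently many alternatives, they exclude Kendall tau agreement below $\floor{m^2/4}$ and footrule agreement below the diameter. Earlier, Melnyk, Wang, and Wattenhofer \cite{melnyk} studied the same unanimity condition, under the name Pareto validity, for Byzantine agreement on rankings. Condorcet cycles also obstruct the fair ordering of transactions in replicated systems \cite{kelkar}. Proposition~\ref{Prop:criterion} is an instance of the safe area argument used for agreement in convexity spaces \cite{nowak,constantinescu}. For asynchronous approximate agreement on graphs, Rybicki and Verbitsky \cite{rybicki} characterize solvability in topological terms. Our obstructions are of a different kind, since they are present in synchronous systems.

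In voting theory, the theorem of Ward and Sen \cite{ward,sen} underlies the study of Condorcet domains, which are the domains with $\cyc(W)\le2$; see \cite{karpov} for recent work on their size. Dietrich and List \cite{dietrich} extend value restriction to majority voting on general agendas. For supermajority rules on the full domain, the quota needed for acyclicity is given by the work of Ferejohn and Grether \cite{ferejohn}, Greenberg \cite{greenberg}, and Nakamura \cite{nakamura}. Xefteris \cite{xefteris} characterizes the profiles whose supermajority relation is transitive. Transitivity is a property of triples, whereas Corollary~\ref{Cor:local} shows that acyclicity on a domain cannot be tested on sets of any bounded size when $n>3t$. Saari \cite{saari} explains voting cycles through the cyclic components of a linear decomposition of a profile. Our results are compatible with this, because such a component need not occur as a pattern among the voters' actual rankings.

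We are not aware of earlier lower bounds on $\theta_\ell(m)$ that grow with $m$ for fixed $\ell$. The contrast between local and global behavior in Theorem~\ref{Thm:main}(3) resembles that in graphs of large girth and large chromatic number \cite{erdos}, although our constructions do not use such graphs.

\section{Conclusion}

Long cyclic patterns are sufficient for impossibility in distributed preference aggregation, but they are far from necessary. If no pattern is longer than two, synchronous consensus tolerates any minority of crashes. Allowing length three removes every guarantee that is independent of the number of alternatives. From length four on, the worst-case threshold grows as a power of the number of alternatives, and we have determined asymptotically, as the allowed length grows, how far the exponent falls short of one.

The case $\ell=3$ is the main question left open. We do not know whether $\theta_3(m)$ is bounded below by a positive power of $m$. For fixed $\ell\ge4$, it would be interesting to decide whether $\log\theta_\ell(m)/\log m$ converges, and to find its limit.

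Another direction is to identify natural classes of domains on which cyclic patterns do determine resilience. Corollary~\ref{Cor:local} shows that, when $n>3t$, a characterization covering all domains must involve obstructions of unbounded size. It is open whether these obstructions can be generated by a few recursive operations, such as the substitution used here.

\end{document}
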